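\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title[The globally optimal modified Roland-Cerf protocol in rescaled time]{The globally optimal modified Roland-Cerf protocol in rescaled time, for every target fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{indented}
\item[]
\end{indented}

\begin{abstract}
In this article we solve the optimal control problem behind the modified Roland-Cerf protocol of Stefanatos and Paspalakis. A two-level system with constant transverse field is driven by a monotonic detuning sweep between two finite values. The local adiabaticity parameter is confined to $[0,v]$, and the cost is the duration in the time rescaled by the energy gap. For every $v>0$ and every target fidelity we prove that the optimal control is unique among all measurable controls. It is either constant or a symmetric ``on-off'' sequence, with an explicit number of pulses and with timings given by the only root of one elementary equation. The earlier work treated perfect fidelity and assumed the form of the sequence. Its timing relation, as printed in the arXiv version, is violated by the true optimum whenever the latter has two or more ``off'' pulses. For perfect fidelity and the original time, we prove the sharp speed limit of monotonic sweeps, and we find the minimum duration exactly for sufficiently large $v$ and up to a vanishing error as $v\to0$.
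\end{abstract}

\section{Introduction}
\label{sec:intro}

Sweeping a two-level system through an avoided crossing is one of the basic operations of quantum technology. When the sweep is slow the system follows an instantaneous eigenstate, a process known as adiabatic passage (AP) \cite{Vitanov01}. In many devices only the longitudinal field (detuning) can be varied, while the transverse field is fixed by the hardware. The controlled-phase gate for superconducting qubits is a prominent example \cite{Martinis14}. Since decoherence penalizes slow sweeps, one would like to know how quickly a given fidelity can be reached.

The answer depends on which sweeps are allowed. The quantum speed limit is known for unbounded and for bounded detuning \cite{Caneva09,Hegerfeldt13,Hegerfeldt14}, see also Refs.~\cite{Boscain06,Lin25}, but the optimal detuning generally jumps back and forth. Shortcuts to adiabaticity \cite{Odelin19} typically modulate the transverse field too, and the exact detuning-only shortcuts of Ref.~\cite{Li26} need not be monotonic. The Roland-Cerf (RC) protocol \cite{Roland02,Malossi13}, which keeps the local adiabaticity parameter $u$ constant, is smooth and monotonic. However, it gives perfect fidelity only for a discrete set of durations.

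Stefanatos and Paspalakis \cite{SP19,SP20} filled the gaps between these durations by switching $u$ on and off. In Ref.~\cite{SP20}, the work closest to ours, they asked for the control $0\le u\le v$ which achieves perfect AP in minimum rescaled time. They restricted attention to bang-bang controls and showed that intermediate pulses of the same kind have equal durations. They then assumed that the first and last pulses are equal, and selected the number of pulses by comparing candidates numerically. To our knowledge, global optimality has remained unproved. Related problems for a \emph{linear} oscillator have been solved, for an atom in a moving trap by Stefanatos and Li \cite{Stefanatos14} and for a crane by Stein and Singh \cite{Stein23}. The general uniqueness theorem for linear systems used in Ref.~\cite{Stefanatos14} does not apply on the Bloch sphere.

In the present work we solve the problem of Ref.~\cite{SP20} with no assumption on the form of the control, and we do so for an arbitrary target fidelity (Theorem~\ref{th:main}). This gives, for monotonic sweeps, the exact trade-off between rescaled duration, adiabaticity bound and error. The main step is to attach a spherical curve to each extremal and follow its longitude. A single identity for this longitude excludes singular arcs, forces the symmetry of the sequence and fixes the number of pulses. For perfect fidelity, the solution differs from the one prescribed in the arXiv version of Ref.~\cite{SP20}, and is strictly faster, whenever two or more ``off'' pulses are needed. We also study perfect AP in the original time. There we prove the speed limit for monotonic sweeps stated in Refs.~\cite{SP19,SP20} (Proposition~\ref{pr:limit}), and obtain the minimum duration exactly for large $v$ and asymptotically for small $v$ (Theorem~\ref{th:original}).

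The article is organized in the following way. Sec.~\ref{sec:RC} recalls the model and the RC protocol. In Sec.~\ref{sec:problem} we pose the control problem and prove the speed limit. In Sec.~\ref{sec:analysis} we derive the form of an optimal control, and in Sec.~\ref{sec:sequence} we determine its timings. Sec.~\ref{sec:original} deals with the original time, and Sec.~\ref{sec:conclusion} summarizes the results.

\section{The two-level system and the Roland-Cerf protocol}
\label{sec:RC}

The Hamiltonian is $H=[\Delta(t)\sigma_z+\Omega\sigma_x]/2$, with $\hbar=1$ and constant $\Omega>0$. The Bloch vector $\bi{r}=(x,y,z)$ obeys
\begin{equation}
\label{lab}
\frac{dx}{dt}=-\Delta y,\qquad \frac{dy}{dt}=\Delta x-\Omega z,\qquad \frac{dz}{dt}=\Omega y .
\end{equation}
It precesses around $\bi{e}(\theta)=(\sin\theta,0,\cos\theta)$, where $\cot\theta=\Delta/\Omega$. The field angle decreases from $\theta_i$ to $\theta_f$, with $0<\theta_f<\theta_i<\pi$, and we set
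\begin{equation}
\Theta=\theta_i-\theta_f\in(0,\pi),\qquad \bar\theta=(\theta_i+\theta_f)/2 .
\end{equation}
The system starts in the eigenstate $\bi{r}=\bi{e}(\theta_i)$. The other eigenstate is covered by $\bi{r}\to-\bi{r}$.

Following Refs.~\cite{Martinis14,SP20}, we introduce the rescaled time $d\tau=\Omega\,dt/\sin\theta$ and denote $\tau$-derivatives by a dot. The local adiabaticity parameter is $u=-\dot\theta$. The Bloch vector in the adiabatic frame, $\bi{s}=(z\sin\theta-x\cos\theta,\,-y,\,x\sin\theta+z\cos\theta)$, starts from $\hat{\bi{z}}$ and satisfies $\dot{\bi{s}}=(\hat{\bi{z}}-u\hat{\bi{y}})\times\bi{s}$, that is,
\begin{equation}
\label{system}
\dot s_x=-s_y-us_z,\qquad \dot s_y=s_x,\qquad \dot s_z=us_x .
\end{equation}
We write $T$ for the duration in the rescaled time and $\tilde T$ for the duration in the original time. The fidelity is $F=[1+s_z(T)]/2$.

The RC protocol is the constant control $u=v$. With $\omega=\sqrt{1+v^2}$, $n_y=v/\omega$ and $n_z=1/\omega$, it rotates $\bi{s}$ around $\bi{n}=(0,-n_y,n_z)$ at frequency $\omega$:
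\begin{equation}
\label{circle}
\bi{s}(\tau)=\big(-n_y\sin\omega\tau,\;-n_yn_z(1-\cos\omega\tau),\;1-n_y^2(1-\cos\omega\tau)\big).
\end{equation}
The sweep ends at $T=\Theta/v$. Define the integer $m\ge1$ and the angle $\varphi$ by
\begin{equation}
\label{mphi}
\frac{\omega\Theta}{2v}=(m-1)\pi+\varphi,\qquad 0<\varphi\le\pi .
\end{equation}
The error of the RC protocol is then $1-F=n_y^2\sin^2\varphi$. It vanishes at the resonances
\begin{equation}
v=u_k=\Theta/T_k,\qquad T_k=\sqrt{4k^2\pi^2-\Theta^2},\qquad k=1,2,\ldots
\end{equation}
In general $u_m\le v<u_{m-1}$, where $u_0=\infty$. Note that $u_k\le u_1<1/\sqrt3$ for $k\ge1$.

\section{The optimal control problem and the speed limit for monotonic sweeps}
\label{sec:problem}

Fix $v>0$ and write the target fidelity as $\cos^2\epsilon$, with $0\le\epsilon<\pi/2$. A measurable control on $[0,T]$ is called \emph{admissible} if
\begin{equation}
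\label{admissible}
0\le u(\tau)\le v,\qquad \int_0^Tu\,d\tau=\Theta,\qquad s_z(T)\ge\cos2\epsilon .
\end{equation}
It is \emph{optimal} if it has the smallest $T$ among admissible controls. Controls that agree almost everywhere are identified. The problem of Ref.~\cite{SP20} is the case $\epsilon=0$.

Admissible controls exist. Apply $u=v$ until $\omega\tau=2(m-1)\pi+\varphi$, apply $u=0$ until $\bi{s}$ has turned into $(-s_x,s_y,s_z)$, and apply $u=v$ for a further time $\varphi/\omega$. By Eq.~(\ref{circle}) this returns $\bi{s}$ to $\hat{\bi{z}}$. The dynamics is affine in $u$, the control set is compact and convex, and the target is closed, so an optimal control exists by Filippov's theorem \cite{Agrachev04}.

Before analyzing it, we settle what can be achieved with no upper bound on $u$. As observed in Refs.~\cite{SP19,SP20}, holding the field at $\bar\theta$ transfers $\bi{e}(\theta_i)$ to $\bi{e}(\theta_f)$ by a half turn, in time $\pi\sin\bar\theta/\Omega$. This value is stated there as a lower bound, but is only shown to be attained. We prove the bound with the help of a comparison lemma.

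\begin{lemma}
\label{le:compare}
Let $\bi{r}^*$ be a solution of Eq.~(\ref{lab}) with $x^*\ge0$ throughout and $y^*>0$ except at its ends, so that it can be parametrized by $z\in[z_0,z_1]$. Let $\bi{r}$ be a solution with the same end points, for any detuning, such that $x\ge x^*(z)$ whenever $z\in[z_0,z_1]$. Then $\bi{r}$ lasts at least as long as $\bi{r}^*$ in the original time.
\end{lemma}

\begin{proof}
Both vectors have unit length, so $|y|\le y^*(z)$ and $dz/dt\le\Omega y^*(z)$. Crossing $[z_0,z_1]$ therefore takes at least $\int_{z_0}^{z_1}dz/(\Omega y^*)$, which is the duration of $\bi{r}^*$.
\end{proof}

\begin{proposition}
\label{pr:limit}
Let $\theta(t)\in[\theta_f,\theta_i]$ be nonincreasing, with jumps allowed, also at the two ends. If it transfers $\bi{e}(\theta_i)$ to $\bi{e}(\theta_f)$ in time $\tilde T$, then $\tilde T\ge\pi\sin\bar\theta/\Omega$.
\end{proposition}

\begin{proof}
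Let $\varrho$ be the angle between $\bi{r}$ and $\bi{e}(\theta)$. We use the familiar fact that $\varrho$ changes by no more than $\theta$ does. For step functions this is the triangle inequality, since precession preserves $\varrho$, and the general case follows by uniform approximation. Applying it from both ends of the transfer we get
\begin{equation}
\label{lag}
\varrho\le\min(\theta_i-\theta,\,\theta-\theta_f)=\Theta/2-|\theta-\bar\theta| .
\end{equation}
Hence $\bi{r}$ stays within the angle $\Theta/2$ of $\bi{e}(\bar\theta)$:
\begin{equation}
\label{cap}
x\sin\bar\theta+z\cos\bar\theta\ge\cos(\Theta/2).
\end{equation}
Equality holds along the half turn, which can therefore serve as $\bi{r}^*$ in Lemma~\ref{le:compare}.
\end{proof}

\section{Analysis of the optimal control}
\label{sec:analysis}

Every admissible control has $T\ge\Theta/v$, with equality only for $u\equiv v$. The RC protocol is thus the unique optimum whenever it is admissible. In this section we assume that it is not,
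\begin{equation}
\label{nontrivial}
\sin\epsilon<n_y\sin\varphi ,
\end{equation}
and we let $u$ be an optimal control. It cannot vanish on an initial or a final interval, because such an interval could be deleted without changing $s_z(T)$.

For our problem, the Maximum Principle \cite{Pontryagin,Agrachev04,Clarke13} states the following. There are constants $\lambda_0\ge0$ and $\mu$, and a vector $\blambda(\tau)$ orthogonal to $\bi{s}(\tau)$, not all zero, such that $\dot{\blambda}=(\hat{\bi{z}}-u\hat{\bi{y}})\times\blambda$. For almost every $\tau$ the control minimizes
\begin{equation}
H_c=\lambda_0+\mu u+\blambda\cdot[(\hat{\bi{z}}-u\hat{\bi{y}})\times\bi{s}]
\end{equation}
over $[0,v]$, and the minimum is zero. For $\epsilon>0$ there is also the transversality condition
\begin{equation}
\label{transversality}
\blambda(T)=-\kappa\,[\hat{\bi{z}}-s_z(T)\bi{s}(T)],\qquad \kappa\ge0,
\end{equation}
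where $\kappa=0$ unless $s_z(T)=\cos2\epsilon$.

The vector $\bi{L}=\bi{s}\times\blambda$, which up to signs is the vector $\bphi$ of Ref.~\cite{SP20}, also obeys Eq.~(\ref{system}). In terms of the switching function $S=L_y-\mu$ we have $H_c=\lambda_0+L_z-uS$. Thus $u=v$ where $S>0$, $u=0$ where $S<0$, and
\begin{equation}
\label{Hzero}
L_z+\lambda_0=uS=v\max(S,0).
\end{equation}
If $\blambda=0$, then $\mu\neq0$, since otherwise Eq.~(\ref{Hzero}) would give $\lambda_0=0$ as well. In that case $u\equiv0$ or $u\equiv v$, and neither is admissible. We may therefore normalize $|\blambda|=1$, so that $\bi{s},\blambda,\bi{L}$ form an orthonormal frame.

We now introduce the curve on which the argument rests,
\begin{equation}
\bgamma=(s_z,-\lambda_z,L_z),\qquad \dot{\bgamma}=u\,(s_x,-\lambda_x,L_x).
\end{equation}
By orthonormality it lies on the unit sphere and has speed $u$, so its length is $\Theta<\pi$. It starts at $(1,0,0)$ and ends at $(\cos2\epsilon,\sin2\epsilon,0)$. The latter follows from Eq.~(\ref{transversality}) if $\epsilon>0$, and from $\bi{s}(T)=\hat{\bi{z}}$ if $\epsilon=0$. Encoding a qubit control in a curve is an established idea \cite{Zeng18}, and spherical curves of bounded curvature have been treated with the Maximum Principle, for example in Ref.~\cite{Borisenko15}. What we exploit is the longitude of $\bgamma$, the analogue of the precession angle of a free rigid body around its angular momentum.

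\begin{lemma}
\label{le:short}
A curve on the unit sphere, of length less than $\pi$ and with both ends on the equator, avoids the poles. Its longitude, followed continuously, changes by less than $\pi$ in absolute value.
\end{lemma}

\begin{proof}
Consider the meridian opposite to the starting point, poles included. A point of latitude $\ell$ on it is at distance $\pi-|\ell|$ from the start and at distance $|\ell|$ from the equator. The curve is too short to visit such a point.
\end{proof}

The longitude $\xi$ of $\bgamma$ therefore changes by exactly $2\epsilon$, with no additional multiple of $2\pi$. Since $\gamma_1\dot\gamma_2-\gamma_2\dot\gamma_1=u(\lambda_zs_x-s_z\lambda_x)=-uL_y$, we obtain
\begin{equation}
\label{longitude}
\dot\xi=-\frac{uL_y}{1-L_z^2},\qquad \int_0^T\dot\xi\,d\tau=2\epsilon\ge0 .
\end{equation}

The first consequence of Eq.~(\ref{longitude}) is that
\begin{equation}
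\label{mu}
\mu<0 .
\end{equation}
Indeed, suppose that $\mu\ge0$. At almost every time with $u>0$ we have $L_y\ge\mu\ge0$, so Eq.~(\ref{longitude}) forces $uL_y=0$ almost everywhere. Eq.~(\ref{Hzero}) then gives $0\le L_z+\lambda_0=-u\mu\le0$. Hence $L_z$ keeps its initial value zero, and $uL_x=\dot L_z=0$. All three components of $\bi{L}$ vanish almost everywhere on the set where $u>0$, which is impossible.

We can now exclude singular arcs and chattering. The function $S$ has a zero, since $u$ is neither identically $0$ nor identically $v$. At every zero, $L_y=\mu$ and $L_z=-\lambda_0$, so that
\begin{equation}
\dot S=L_x=\pm c,\qquad c=\sqrt{1-\mu^2-\lambda_0^2}.
\end{equation}
Near a zero, $\ddot S=-L_y-uL_z=|\mu|+u\lambda_0+o(1)$ is positive almost everywhere. If $c=0$, every zero is thus a strict local minimum. Then $S>0$ apart from isolated points and $u\equiv v$, contrary to Eq.~(\ref{nontrivial}). So $c>0$, and the zeros of $S$ are simple and finite in number. The control is a sequence ``on-off-$\cdots$-off-on'' with some number $k\ge1$ of ``off'' pulses.

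During the ``on'' pulses Eq.~(\ref{Hzero}) gives $\bi{L}\cdot\bi{n}=-(\lambda_0+v\mu)/\omega$, so in all of them $\bi{L}$ moves on the same circle. Since $L_z(0)=0$, we have $|\bi{L}\cdot\bi{n}|\le n_y$. There is therefore an angle $a\in[0,\pi]$ such that $\bi{L}\cdot\bi{n}=v\cos a/D$, where
\begin{equation}
\label{D}
D=\sqrt{1+v^2\cos^2a}.
\end{equation}
Substitution in Eq.~(\ref{system}) shows that the motion on this circle is
\begin{equation}
\label{L}
\bi{L}=\frac{1}{\omega D}\big(\omega\sin\psi,\;-\cos\psi-v^2\cos a,\;v(\cos a-\cos\psi)\big),\qquad\dot\psi=\omega .
\end{equation}
The circle contains a switching point, where $L_x\ne0$. Hence on the circle $S=(\cos b-\cos\psi)/(\omega D)$ for some $b\in(0,\pi)$, and
\begin{equation}
c=\frac{\sin b}{D},\qquad -\mu=\frac{\cos b+v^2\cos a}{\omega D},\qquad \lambda_0=\frac{v(\cos b-\cos a)}{\omega D}.
\end{equation}
From $\lambda_0\ge0$ we get $b\le a$. In each ``on'' pulse we take $\psi\in[b,2\pi-b]$. The control is switched off at $\psi=2\pi-b$ and switched on at $\psi=b$. Since $L_z(0)=L_z(T)=0$, the initial and final values $\psi_0,\psi_T$ belong to $\{a,2\pi-a\}$. During an ``off'' pulse $\bi{L}$ turns around $\hat{\bi{z}}$ at unit rate from $(-c,\mu,-\lambda_0)$ to $(c,\mu,-\lambda_0)$, through the region $L_y<\mu<0$. Each ``off'' pulse therefore lasts
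\begin{equation}
\label{tau2}
\tau_2=2\tan^{-1}\frac{c}{|\mu|}=2\tan^{-1}\left(\frac{\omega\sin b}{\cos b+v^2\cos a}\right)\in(0,\pi).
\end{equation}

To find $\psi_0$ and $\psi_T$ we use Eq.~(\ref{longitude}) a second time. Let $\chi(a,\psi)$ be the principal argument of
\begin{equation}
Z(a,\psi)=1+v^2\cos a\cos\psi+\rmi\,vD\sin\psi .
\end{equation}
Direct calculation gives
\begin{eqnarray}
|Z|^2&=&\omega^2D^2-v^2(\cos\psi-\cos a)^2,\label{modZ}\\
\partial_\psi\chi&=&vD\,(\cos\psi+v^2\cos a)/|Z|^2,\label{chipsi}\\
\partial_a\chi&=&v^3\sin a\sin\psi\,(\cos\psi-\cos a)/(D|Z|^2).\label{chia}
\end{eqnarray}
By Eq.~(\ref{L}), $|Z|^2=\omega^2D^2(1-L_z^2)$, which does not vanish along the trajectory because $\bgamma$ avoids the poles. Comparing Eqs.~(\ref{longitude}) and (\ref{chipsi}), we see that during an ``on'' pulse $\xi$ changes by the same amount as a continuous argument of $Z$. During an ``off'' pulse $\xi$ is constant.

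We check that $Z$ never meets the negative real axis during an ``on'' pulse. It is real only at $\psi=\pi$, and a pulse reaching this value covers the whole interval $[a,2\pi-a]$. At both ends of this interval $\bgamma$ is on the equator, and $\mathrm{Re}\,Z=D^2>0$. If $Z(a,\pi)$ were negative, $\xi$ would change over the interval by $2\pi-2\chi(a,a)>\pi$, contradicting Lemma~\ref{le:short}. We may thus use the principal argument throughout. Adding the contributions of the $k+1$ ``on'' pulses, with $\chi(a,2\pi-\psi)=-\chi(a,\psi)$, we find
\begin{equation}
2\epsilon=\chi(a,\psi_T)-\chi(a,\psi_0)-2k\chi(a,b).
\end{equation}
Here $\chi(a,b)>0$, so $\chi(a,\psi_T)>\chi(a,\psi_0)$. As $\chi(a,a)\ge0$, the only possibility is $\psi_0=2\pi-a$ and $\psi_T=a$, with $a<\pi$.

The symmetry of the sequence is now established. The first and last ``on'' pulses have a common duration $\tau_1$, and the intermediate ones, if any, a common duration $\tau_3$, where
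\begin{equation}
\label{tau13}
\tau_1=\frac{a-b}{\omega},\qquad \tau_3=\frac{2(\pi-b)}{\omega}.
\end{equation}
Since $\tau_1>0$, we have $0<b<a<\pi$. The longitude identity and the area condition $v[2\tau_1+(k-1)\tau_3]=\Theta$ take the form
\begin{equation}
\label{pair}
\chi(a,a)-k\chi(a,b)=\epsilon,\qquad (k-1)\pi+a-kb=\frac{\omega\Theta}{2v}.
\end{equation}

\section{The optimal pulse-sequence}
\label{sec:sequence}

In this section we show that Eqs.~(\ref{pair}) determine $k$, $a$ and $b$ uniquely, so that no comparison of candidates is needed.

\begin{lemma}
\label{le:concave}
Let $0<b<a\le\pi$ and $k\ge1$, and suppose that $\chi(a,a)\ge k\chi(a,b)$. Then $\partial_\psi\chi(a,a)<\partial_\psi\chi(a,b)$ and $a>kb$.
\end{lemma}

\begin{proof}
The hypothesis implies $a<\pi$, since $\chi(\pi,\pi)=0$. Keep $a$ fixed, and write $\chi(\psi)$ and $\chi'(\psi)$ for the function and its derivative. The factor $N(\psi)=\cos\psi+v^2\cos a$ in Eq.~(\ref{chipsi}) is strictly decreasing on $[0,a]$. If $N(b)\le0$ we would have $\chi(a)<\chi(b)$, so $N(b)>0$. It follows that $Z(a,0)=N(0)>0$ and $\chi(0)=0$. By Eq.~(\ref{modZ}), $|Z|$ increases on $[0,a]$. Consequently $\chi'>\chi'(b)>0$ on $[0,b)$, and $\chi'<\chi'(b)$ on $(b,a]$. This proves the first claim, and it also gives
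\[
(k-1)b\,\chi'(b)\le(k-1)\chi(b)\le\chi(a)-\chi(b)<(a-b)\,\chi'(b).
\]
Dividing by $\chi'(b)$ we get $a>kb$.
\end{proof}

For an optimal control the lemma yields $0<a-kb<\pi$. Comparing the second of Eqs.~(\ref{pair}) with Eq.~(\ref{mphi}), we conclude that
\begin{equation}
\label{ab}
k=m,\qquad a=\varphi+mb,\qquad 0<b<\frac{\pi-\varphi}{m}.
\end{equation}
Only $b$ remains unknown. With $a=\varphi+mb$, the first of Eqs.~(\ref{pair}) reads
\begin{equation}
\label{G}
G(b)\equiv\sin^{-1}(n_y\sin a)-m\cot^{-1}\left(\frac{1+v^2\cos a\cos b}{vD\sin b}\right)=\epsilon ,
\end{equation}
where $\cot^{-1}$ takes values in $(0,\pi)$. By Eq.~(\ref{chia}), $\partial_a\chi$ vanishes at $\psi=a$ and is positive at $\psi=b$. At every point of the interval (\ref{ab}) where $G\ge0$, Lemma~\ref{le:concave} therefore gives
\begin{equation}
\label{Gprime}
G'(b)=m\,[\partial_\psi\chi(a,a)-\partial_\psi\chi(a,b)]-m^2\,\partial_a\chi(a,b)<0 .
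\end{equation}
Thus $G$ can meet the level $\epsilon$ only by crossing it downwards, which can happen at most once. It does happen, because an optimal control exists. We have proved our main result.

\begin{theorem}
\label{th:main}
Let $0<\Theta<\pi$, $v>0$ and $0\le\epsilon<\pi/2$, and define $m,\varphi$ by Eq.~(\ref{mphi}). Among all measurable controls satisfying (\ref{admissible}), exactly one minimizes the rescaled duration $T$.
\begin{enumerate}
\item If $\sin\epsilon\ge n_y\sin\varphi$, it is $u\equiv v$, and $T_{\min}=\Theta/v$.
\item If $\sin\epsilon<n_y\sin\varphi$, then Eq.~(\ref{G}), with $a=\varphi+mb$ and $D$ given by Eq.~(\ref{D}), has exactly one root $b$ in $(0,(\pi-\varphi)/m)$, and $G-\epsilon$ changes sign there. The optimal control alternates between $v$ and $0$. It begins and ends with an ``on'' pulse of duration $\tau_1$, and contains exactly $m$ ``off'' pulses of duration $\tau_2$, separated by ``on'' pulses of duration $\tau_3$. These durations are given by Eqs.~(\ref{tau2}) and (\ref{tau13}), and
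\[
T_{\min}=\frac{\Theta}{v}+2m\tan^{-1}\left(\frac{\omega\sin b}{\cos b+v^2\cos a}\right).
\]
\end{enumerate}
\end{theorem}

The root can be found by bisection, and the equation has the same form for all $m$. Note also that in case (ii) the number of pulses does not depend on the target fidelity.

For the rest of the article we take $\epsilon=0$. If $v>u_1$, then $m=1$, and the single ``off'' pulse must turn the vector (\ref{circle}) at $\omega\tau=\varphi$ into $(-s_x,s_y,s_z)$. We recover the ``on-off-on'' sequence of Refs.~\cite{SP19,SP20},
\begin{equation}
\label{first}
\tau_1=\frac{\Theta}{2v},\qquad \tau_2=2\tan^{-1}\left(\omega\cot\frac{\varphi}{2}\right),
\end{equation}
which is now known to be globally optimal. The theorem also solves the dual problem of Ref.~\cite{SP19}, where the duration is fixed and the amplitude is minimized, and proves the rule proposed there for the number of pulses.

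\begin{corollary}
For $\epsilon=0$, the function $T_{\min}(v)$ is a continuous, strictly decreasing bijection from $(0,\infty)$ onto $(\pi,\infty)$. Its inverse gives the least amplitude permitting perfect AP in a given rescaled time $T>\pi$. For $T_k<T<T_{k+1}$, where $T_0=\pi$, the corresponding control has $k+1$ ``off'' pulses.
\end{corollary}

\begin{proof}
The optimal control for $v$ is admissible for any $v'>v$. It is not optimal there, since it never takes the value $v'$. This gives strict monotonicity. The limits follow from $T_{\min}\ge\Theta/v$ and from Eq.~(\ref{first}). Between resonances, continuity follows from Eq.~(\ref{Gprime}) and the implicit function theorem. As $v\downarrow u_m$ we have $\varphi\to\pi$, so $b\to0$ by Eq.~(\ref{ab}). As $v\uparrow u_{m-1}$, with $m\ge2$, we have $\varphi\to0$. A positive limit point of $b$ would then satisfy $a=mb$ and $\chi(a,a)=m\chi(a,b)$, against Lemma~\ref{le:concave}, so again $b\to0$. In both cases the limiting amplitude is less than one, and Eq.~(\ref{tau2}) gives $\tau_2\to0$. Hence $T_{\min}$ is continuous at the resonances too, where $T_{\min}(u_k)=T_k$. The remaining claims follow at once.
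\end{proof}

As an illustration we take the example of Ref.~\cite{SP20}, a sweep from $\Delta=-10\Omega$ to $10\Omega$ with $v=0.35$. Here $\Theta\approx2.9423$, $m=2$ and $\varphi\approx1.3116$. The root of Eq.~(\ref{G}) is $b\approx0.3957$, which gives $\tau_1\approx1.611$, $\tau_2\approx0.886$, $\tau_3\approx5.184$ and $T_{\min}\approx10.18$.

Finally, we compare our timings with the optimality condition of Ref.~\cite{SP20}, referring to its arXiv version. Eqs.~(54) and (55) there read $A\sin\tau_2+B(1-\cos\tau_2)=0$, with
\begin{eqnarray}
A&=&(1-\cos\omega\tau_3)\,[n_z+n_y^2(n_y-n_z)(1-\cos\omega\tau_1)],\\
B&=&n_y^2\sin\omega\tau_1+n_z^2\sin\omega\tau_3+n_y^2\sin\omega(\tau_3-\tau_1).
\end{eqnarray}
Inserting Eq.~(\ref{tau13}) gives $B=-2n_z^2\sin b\,(\cos b+v^2\cos a)$. Our Eq.~(\ref{tau2}) is therefore the same condition, but with
\begin{equation}
A=2n_z\sin^2b=n_z(1-\cos\omega\tau_3).
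\end{equation}
The extra term originates in Eq.~(52) of Ref.~\cite{SP20}, where the factor $n_yn_z$ of our Eq.~(\ref{circle}) appears as $n_y^2$. For an optimal sequence with $m\ge2$ this term is nonzero, because $v<1$ and $0<b<a<\pi$, and moreover $\sin\tau_2\ne0$. So for every nonresonant $v<u_1$ the optimum violates the printed condition. By uniqueness, every admissible sequence satisfying that condition is strictly slower.

\section{Minimum duration in the original time}
\label{sec:original}

The sequence of Theorem~\ref{th:main} need not minimize $\tilde T$. Let $C=\cos\theta_f-\cos\theta_i$ and $w=\min(\sin\theta_i,\sin\theta_f)$. For every admissible control,
\begin{equation}
\label{original}
\Omega\tilde T=\int_0^T\sin\theta\,d\tau=\frac{C}{v}+\int_0^T\Big(1-\frac{u}{v}\Big)\sin\theta\,d\tau ,
\end{equation}
so an ``off'' pulse costs less when it is far from the avoided crossing. The next theorem shows that this does not change the optimum for large $v$, while for small $v$ it pays to gather the ``off'' pulses at one end of the sweep.

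\begin{theorem}
\label{th:original}
Fix $\theta_i,\theta_f$, and let $\tilde T_{\min}(v)$ be the infimum of $\tilde T$ over the controls which are admissible for $\epsilon=0$.
\begin{enumerate}
\item Let $v>u_1$ and $J(v)=C/v+2\sin\bar\theta\,\tan^{-1}[\omega\cot(\varphi/2)]$. If $J(v)\le\pi(\sin\bar\theta+w)$, which holds for all sufficiently large $v$, then $\Omega\tilde T_{\min}=J(v)$, and the sequence (\ref{first}) attains this value.
\item Let $\alpha\in(0,\pi]$ solve $\alpha-\sin\alpha=\varphi$. As $v\to0$,
\[
\Omega\tilde T_{\min}=C/v+2w\sin\alpha+o(1).
\]
The duration of the sequence of Theorem~\ref{th:main} obeys the same formula with $w$ replaced by the larger number $C/\Theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Eq.~(\ref{original}), the sequence (\ref{first}) has $\Omega\tilde T=J(v)$, and $J\to\pi\sin\bar\theta$ as $v\to\infty$. In the appendix we show that every admissible control has $\Omega\tilde T\ge\min\{J,\pi(\sin\bar\theta+w)\}$. This proves (i).

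For (ii), the resonant case $\varphi=\pi$ is immediate, so let $\varphi<\pi$. For small $v$ we have $\chi(a,\psi)=v\sin\psi\,[1+O(v^2)]$, uniformly in $a$ and $\psi$. Eq.~(\ref{G}) becomes $m\sin b=\sin a+O(v^2)$. Since $b<\pi/m$, Eq.~(\ref{tau2}) shows that for $m\ge3$ both $mb$ and $m\tau_2/2$ equal $\sin a+O(v^2+m^{-2})$. In particular $a-\sin a=\varphi+O(v^2+m^{-2})$. The inverse of $a\mapsto a-\sin a$ is uniformly continuous on $[0,\pi]$, thus
\begin{equation}
\label{kepler}
m\tau_2=2\sin\alpha+o(1),
\end{equation}
uniformly in $\varphi$, as $v\to0$ and $m\to\infty$ in any manner. The ``off'' pulses of the sequence of Theorem~\ref{th:main} are equally spaced in $\theta$, and the spacings $v\tau_3$ and $v\tau_1$ tend to zero. The mean of $\sin\theta$ over these pulses therefore tends to $C/\Theta$, which gives the last claim.

For any admissible control, Eq.~(\ref{original}) and Theorem~\ref{th:main} give
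\[
\Omega\tilde T\ge C/v+w(T-\Theta/v)\ge C/v+wm\tau_2 .
\]
With Eq.~(\ref{kepler}), this is the required lower bound. For the upper bound let $k=\lceil\sqrt m\rceil$, and split the sweep into two perfect transfers. One consists of $m-k$ full turns with $u=v$. The other is the optimal sequence for the remaining angle $2n_y[(k-1)\pi+\varphi]=O(\sqrt v)$, placed at the end of the sweep where $\sin\theta=w$. By Eq.~(\ref{kepler}), with $k$ in place of $m$, its ``off'' pulses last $2\sin\alpha+o(1)$ in total. They all occur where $\sin\theta=w+o(1)$.
\end{proof}

The equation for $\alpha$ also governs the long-distance limit of the linear transport problem in Ref.~\cite{Stefanatos14}. For the sweep from $-10\Omega$ to $10\Omega$, part (i) applies for instance to $v=1$ and gives $\tilde T_{\min}\approx1.074\,\pi/\Omega$. For the same sweep $w\approx0.100$ and $C/\Theta\approx0.676$, so for small $v$ the leading term of the delay beyond the RC duration $C/(v\Omega)$ can be reduced almost sevenfold.

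\section{Conclusion}
\label{sec:conclusion}

We have found the unique monotonic detuning sweep which reaches a prescribed fidelity in minimum rescaled time, under any bound on the local adiabaticity parameter. The bang-bang form and the symmetry, which were previously assumed, follow from one geometric identity. The same identity gives the number of pulses and a single equation for the timings. For perfect transfer in the original time, we proved the speed limit $\pi\sin\bar\theta/\Omega$ for monotonic sweeps, and determined the minimum duration exactly for large amplitudes and asymptotically for small ones. The exact minimum in the original time for the remaining amplitudes is left open, as is the problem in which $u$ may change sign.

\section*{Appendix}

Here we prove that $\Omega\tilde T\ge\min\{J,\pi(\sin\bar\theta+w)\}$ for every admissible control, when $v>u_1$ and $\epsilon=0$. We may assume that $u$ does not vanish on an initial or a final interval. By Eq.~(\ref{lag}), $s_z=\cos\varrho>0$. The coordinate $y=-s_y$ satisfies $\ddot y+y=us_z$, with $y=\dot y=0$ at both ends. By variation of constants, $y>0$ just after the start and just before the end. On any interval where $y>0$, Eq.~(\ref{lab}) shows that $z$ increases and $dx/dz=-\cot\theta$ is nonincreasing, so $x$ is a concave function of $z$.

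Suppose first that $y$ vanishes at some intermediate time. At the first and last such times, which may coincide, $\bi{r}$ equals $\bi{e}(\vartheta_1)$ and $\bi{e}(\vartheta_2)$, with $\vartheta_1,\vartheta_2\in[\theta_f,\theta_i]$ by Eq.~(\ref{cap}). By concavity, the graphs $x(z)$ of the initial and final pieces lie above their chords. These chords are the projections of the half turns with the same end points, so Lemma~\ref{le:compare} applies to both pieces. On the middle piece we use $|dz/dt|\le\Omega\sqrt{1-z^2}$. Altogether,
\begin{equation}
\Omega\tilde T\ge\pi\sin\frac{\theta_i+\vartheta_1}{2}+|\vartheta_1-\vartheta_2|+\pi\sin\frac{\vartheta_2+\theta_f}{2}.
\end{equation}
The right side is concave on each of the two triangles into which the line $\vartheta_1=\vartheta_2$ cuts the square $[\theta_f,\theta_i]^2$. Its minimum is thus attained at a corner. Three of the corner values are $\pi(\sin\bar\theta+\sin\theta_i)$, $\pi(\sin\bar\theta+\sin\theta_f)$ and $2\pi\sin\bar\theta+\Theta$, and each is at least $\pi(\sin\bar\theta+w)$. The fourth, $\pi(\sin\theta_i+\sin\theta_f)+\Theta$, obeys the same bound, because
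\[
\max(\sin\theta_i,\sin\theta_f)\ge\sin\bar\theta\cos(\Theta/2)\ge\sin\bar\theta\,(1-\Theta/\pi)\ge\sin\bar\theta-\Theta/\pi .
\]

Suppose next that $y>0$ at all intermediate times. Let $\bi{r}^*$ be the trajectory of the sequence (\ref{first}), and let $s_z^*(\theta)$ be its value of $s_z$ at field angle $\theta$. This is well defined, since $s_z$ is constant during the ``off'' pulse. We claim that
\begin{equation}
\label{bow}
s_z\ge s_z^*(\theta)
\end{equation}
at all times. This is a variant of Schur's bow lemma \cite{Petrunin20}, and we prove it directly.

The quantity $E=s_z-vs_y$ obeys $\dot E=(u-v)s_x$, so it is nondecreasing on every maximal interval where $s_x<0$. At the left end of such an interval, $s_x=0$ and $-s_y=\sin\varrho$. We also have $\tan\varrho\le v$ there, since otherwise $\dot s_x\ge-s_y-vs_z>0$ nearby. Hence at that point $E=\cos\varrho+v\sin\varrho\ge1/\cos\varrho\ge1$. It follows that $E\ge1$ whenever $s_x<0$.

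Now let $q=\sin(\varrho/2)$, a Lipschitz function with $s_z=1-2q^2$ and $4q\dot q=-us_x$. Where $s_x<0$, the inequality $E\ge1$ gives $-s_y\ge2q^2/v$, so that
\begin{equation}
s_x^2=1-s_z^2-s_y^2\le4q^2\Big(1-\frac{q^2}{n_y^2}\Big),\qquad \dot q\le\frac{u}{2}\sqrt{1-\frac{q^2}{n_y^2}} .
\end{equation}
At almost all other times $\dot q\le0$. As long as $q<n_y$, integration yields $\sin^{-1}(q/n_y)\le(\theta_i-\theta)/(2n_y)$. For $\theta\ge\bar\theta$ the right side is at most $\varphi/2<\pi/2$, so $q$ does not reach $n_y$ and the estimate holds on this whole half of the sweep. By Eq.~(\ref{circle}) it is an equality for $\bi{r}^*$, which proves (\ref{bow}) for $\theta\ge\bar\theta$. The other half follows because $(-s_x,s_y,s_z)(T-\tau)$ solves Eq.~(\ref{system}) with the control $u(T-\tau)$.

The trajectory $\bi{r}^*$ has $y^*>0$ except at its ends, so $x^*(z)$ is concave, and therefore positive. For each $\theta\in[\theta_f,\theta_i]$ the line $x\sin\theta+z\cos\theta=s_z^*(\theta)$ is tangent to its graph. Whenever $z\in[\cos\theta_i,\cos\theta_f]$, concavity and Eq.~(\ref{bow}) give
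\[
x^*(z)\sin\theta+z\cos\theta\le s_z^*(\theta)\le s_z=x\sin\theta+z\cos\theta .
\]
Thus $x\ge x^*(z)$, and Lemma~\ref{le:compare} gives $\Omega\tilde T\ge J$. This completes the proof.

\end{document}
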